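# Sharp limits of temporal graph approximation with RWIG

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Random Walkers Induced temporal Graph (RWIG) model links independent Markov walkers that occupy the same state. We determine how well two versions of RWIG, with any number of states, approximate the worst sequence of disjoint unions of cliques. A model is scored by the fraction that it removes from the mean squared error of the empty graph. When the number of walkers is unrestricted, the best steady-state score on the worst sequence of $K$ graphs is asymptotic to $\sqrt{32/27}\,K^{-3/2}$, whereas the known upper bound is never below $1/K$. For unrestricted numbers of walkers that share a policy, the corresponding score over whole periods of a $p$-periodic sequence is exactly $1/p$. We also show that, for $M$ walkers in the steady state, the largest error in the pairwise contact frequencies is $\frac12-\Theta(K^{-1/2}+\log\log M/\log M)$ in the worst case, and we compute its limit as $M\to\infty$ for every $K$. The limit is $\sqrt2-1$ already for two graphs.

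**Index Terms**—Temporal Networks, Random Walks, RWIG, Approximation, Lower Bounds, Ramsey Theory, Borsuk–Ulam Theorem.

## 1 INTRODUCTION

Contacts between people or devices change over time, and their timing shapes the processes that spread over them [1]. The RWIG model of Almasan et al. [2] explains contacts by mobility. Each of $M$ independent walkers moves on $N$ states according to a transition matrix, called its policy, and the walkers in each state form a clique.

Shvydun, Almasan and Van Mieghem [3] studied the inverse problem of fitting RWIG to observed graphs. With individual policies and free initial states, every periodic sequence of disjoint unions of cliques can be reproduced [3, Lemma 6]. If the walkers are in the steady state, or if they share a policy, then only the static ones can be reproduced exactly. For the steady state, [3] derives a lower bound on the mean squared error (MSE) and a quadratic system whose solutions attain it. It leaves open which parameters to choose when that system has no solution.

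We answer this question in the worst-case sense and make the limitation of a common policy quantitative. All impossibility results hold for every number of states. The contributions are the following.

- We give an explicit steady-state model with a guaranteed MSE for every sequence, and we prove that the guarantee is asymptotically optimal, including its constant (Theorems 1 and 2). The bound of [3] can overstate the achievable reduction of the MSE by a factor of order $\sqrt K$.
- We measure how far the quadratic system of [3] can be from solvable. The worst-case residual is found exactly as $M\to\infty$ (Theorem 3). For finite $M$, its distance from the trivial value $1/2$ is found up to a constant factor (Theorem 4).
- We show that a common policy can always reproduce one graph per period, and that in the worst case it achieves nothing more (Theorem 5).

Related objects occur in other fields. Average contact matrices are collision probabilities of a shared random partition, as in locality-sensitive hashing [4]. Steady-state RWIG must imitate them without shared randomness, by a completely positive matrix [5] with stochastic factors. Replacing shared randomness by a private choice from a short sampled list is an idea of Newman [6]. Topological limits on the agreement of independent randomized procedures are known in learning theory [7], [8]. We are not aware of earlier sharp bounds for the approximation problems considered here.

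Section 2 defines the error measures. Sections 3 and 4 treat the steady state, and Section 5 treats a common policy. Appendix A lists the symbols, and the remaining appendices contain the proofs.

## 2 RWIG AND ITS APPROXIMATION ERROR

### 2.1 Contact sequences

A *contact sequence* $A$ consists of graphs $G_0,\dots,G_{K-1}$ on the walkers $w_1,\dots,w_M$, each of which is a disjoint union of cliques. By a clique of $G_k$ we mean a connected component, possibly a single walker. The adjacency matrix of $G_k$ has entries $a_{ij}[k]$. The *contact frequency* of two distinct walkers is $\bar a_{ij}=\frac1K\sum_k a_{ij}[k]$, and the density $\bar a$ is the average of $\bar a_{ij}$ over all pairs.

### 2.2 Two versions of RWIG

Walker $w_i$ has an $N\times N$ policy $P_i$ and the $1\times N$ state vector $s_i[k]=s_i[0]P_i^k$. The model predicts a link with probability
$$\hat a_{ij}[k]=s_i[k]\,s_j^T[k].$$

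In the *steady state*, $s_i[k]=\tilde s_i$ for all $k$, and we write $\hat a_{ij}=\tilde s_i\tilde s_j^T$. Any probability vector $\tilde s_i$ can occur, since it is the steady state of the policy whose rows all equal $\tilde s_i$.

Under a *common policy*, $P_1=\dots=P_M=P$ and the initial vectors are arbitrary.

### 2.3 Error measures

The link error of [3, Eq. (6)] is
$$MSE=\frac{1}{KM(M-1)}\sum_{k}\sum_{i\ne j}\big(a_{ij}[k]-\hat a_{ij}[k]\big)^2 .$$
Predicting no links gives $MSE=\bar a$, which is small for every sparse sequence. We therefore use the *score*
$$Q=1-\frac{MSE}{\bar a}=\frac{\sum_k\sum_{i\ne j}\big(2a_{ij}[k]\hat a_{ij}[k]-\hat a_{ij}[k]^2\big)}{\sum_k\sum_{i\ne j}a_{ij}[k]},\tag{1}$$
and assume $\bar a>0$ whenever scores are discussed. Exact reproduction means $Q=1$. Let $Q_{ss}(A)$ and $Q_{cp}(A)$ be the suprema of $Q$ over all steady-state and all common-policy models, respectively, with any $N$.

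In the steady state, (1) becomes
$$Q=\rho-\frac{\sum_{i\ne j}(\hat a_{ij}-\bar a_{ij})^2}{\sum_{i\ne j}\bar a_{ij}},\qquad \rho=\frac{\sum_{i\ne j}\bar a_{ij}^2}{\sum_{i\ne j}\bar a_{ij}} .\tag{2}$$
The *persistence* $\rho\in[1/K,1]$ is the probability that a randomly chosen observed link is present at an independent uniform time. The bound of [3, Eq. (17)] reads $Q_{ss}(A)\le\rho$. A model attains it exactly when
$$\tilde s_i\tilde s_j^T=\bar a_{ij}\qquad\text{for all } i\ne j.\tag{3}$$
Our second measure is the smallest residual of this system,
$$\Delta(A)=\inf_{N,\ \tilde s_1,\dots,\tilde s_M}\ \max_{i\ne j}\big|\tilde s_i\tilde s_j^T-\bar a_{ij}\big| .$$
The choice $\tilde s_i=(\frac12,\frac12)$, which ignores the data, gives $\Delta(A)\le\frac12$.

## 3 MEAN SQUARED ERROR IN THE STEADY STATE

### 3.1 The snapshot model

One construction underlies all our steady-state guarantees.

**Lemma 1.** *Let $k_1,\dots,k_r$ be times, not necessarily distinct, and let $\gamma_0,\dots,\gamma_r\ge0$ have sum at most $1$. There is a steady-state model with*
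$$\hat a_{ij}=\gamma_0^2+\sum_{l=1}^r\gamma_l^2\,a_{ij}[k_l]\qquad(i\ne j).$$

*Proof.* Create one hub state, one private state per walker, and a state $(l,C)$ for every $l$ and every clique $C$ of $G_{k_l}$. Walker $w_i$ puts mass $\gamma_0$ on the hub, mass $\gamma_l$ on the state $(l,C)$ with $w_i\in C$, and the remaining mass on its private state. ∎

We call this the *snapshot model*. Throughout,
$$\kappa=\sqrt{32/27}\approx1.089 .$$

**Theorem 1.** *Every contact sequence $A$ of length $K\ge2$ and persistence $\rho$ satisfies*
$$Q_{ss}(A)\ge\kappa\rho^{3/2}-\rho^2\qquad\text{and}\qquad Q_{ss}(A)\ge\max_{r\in\{1,\dots,K\}}\Big(\frac{2}{Kr}-\frac1{r^3}\Big).$$

Appendix B proves Theorem 1. The first bound holds in expectation for the snapshot model with $r=\lceil\sqrt{3/(2\rho)}\,\rceil$ distinct random times and weights $1/r$.

### 3.2 Scrambled sequences

For small $\rho$, Theorem 1 is far below the upper bound $\rho$. The following sequences show that this loss is unavoidable.

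**Definition 1.** *Let $n\ge2$ and $t\ge1$. A contact sequence is $(n,t)$-scrambled if every clique has $n$ walkers and any two cliques at different times share at most $t$ walkers.*

**Example 1.** Let $n\ge K$ be prime. Take the points $(x_1,x_2)\in\mathbb Z_n^2$ as walkers and the lines $x_2-kx_1=\text{const}$ as the cliques of $G_k$. This sequence is $(n,1)$-scrambled, and $\rho=1/K$.

**Example 2.** Let each $G_k$ be an independent uniform partition of $n^2$ walkers into $n$ cliques of size $n$. Two given cliques at different times share at least $t$ walkers with probability at most $\binom nt n^{-t}\le1/t!$. For fixed $K$, the sequence is therefore $(n,\lceil\log n\rceil)$-scrambled with probability tending to $1$.

**Theorem 2.** *Let $K\ge2$ and $n\ge K^3t$. Every $(n,t)$-scrambled sequence $A$ of length $K$ satisfies*
$$Q_{ss}(A)\le\kappa K^{-3/2}+7(Kt/n)^{1/4}.$$
*Consequently, the infimum of $Q_{ss}$ over all contact sequences of length $K$, with any number of walkers, is $\kappa K^{-3/2}(1-O(1/K))$. It equals $\kappa K^{-3/2}$ when $K=6j^2$ for an integer $j\ge1$.*

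Appendix C contains the proof. It shows that a walker must essentially divide its unit of probability among its $K$ cliques. A share $\gamma$ from each member of a clique yields a link probability of only $\gamma^2$.

By Example 1, both the exponent $3/2$ and the constant $\kappa$ in Theorem 1 are optimal as $\rho\to0$. For $K=24$, the bound of [3] allows a score of $1/24$ on this example, whereas the best score tends to $1/108$ as $n\to\infty$.

## 4 MAXIMUM ERROR IN THE STEADY STATE

Let $\Delta(M,K)$ be the maximum of $\Delta(A)$ over all contact sequences with $M$ walkers and at most $K$ graphs. It is nondecreasing in both arguments.

### 4.1 Many walkers

For $0\le\mu\le1$, define
$$\Psi_K(\mu)=\max\Big\{\sum_l\min\big(\gamma_l^2,\tfrac1K\big):\ \gamma_l\ge0,\ \sum_l\gamma_l\le\mu\Big\}=\frac{\lfloor\mu\sqrt K\rfloor+\{\mu\sqrt K\}^2}{K},\tag{4}$$
where $\{\cdot\}$ is the fractional part. For the second equality, note that weights above $K^{-1/2}$ can be lowered to $K^{-1/2}$. By convexity, all weights but one can then be taken equal to $0$ or $K^{-1/2}$.

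**Theorem 3.** *For every $K\ge1$,*
$$\lim_{M\to\infty}\Delta(M,K)=\Delta_K:=\min_{0\le y\le1}\max\big\{y^2,\ 1-y^2-\Psi_K(1-y)\big\}.\tag{5}$$
*A snapshot model achieves an error of at most $\Delta_K$ on every contact sequence of length $K$. As $K\to\infty$,*
$$\Delta_K=\frac12-\frac{2-\sqrt2}{4\sqrt K}+O\Big(\frac1K\Big).$$

The proof, in Appendix D, uses Ramsey theory to find a subset of walkers on which an arbitrary model has a rigid form.

**Example 3.** Clearly $\Delta_1=0$. For $K\in\{2,3\}$, put $c=1-K^{-1/2}$. The second term in (5) is at least $2c(1-c)$ for $y\le c$ and equals $2y(1-y)$ for $y\ge c$. Hence $\Delta_K=\min\{2c(1-c),4/9\}$, so
$$\Delta_2=\sqrt2-1,\qquad\Delta_3=4/9 .$$
Monotonicity and the choice $y=2/3$ give $\Delta_K=4/9$ for $3\le K\le9$.

### 4.2 A given number of walkers

The Ramsey argument needs very many walkers. A topological argument gives a much smaller example with only two rooms.

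An *itinerary* $x\in\{-1,1\}^K$ specifies a room at each time. The sequence $A_{K,d}$ has two walkers for every itinerary that changes room at most $d$ times, and walkers are linked whenever they share a room. It has $4\sum_{j\le d}\binom{K-1}{j}\le4K^d$ walkers.

**Lemma 2.** *For all $K,d\ge1$,*
$$\Delta(A_{K,d})\ge\frac12-\frac1{d+1}-\frac d{2K}.$$

These examples have the optimal order in both parameters.

**Theorem 4.** *There are absolute constants $c_1,c_2>0$ such that, for all $M\ge16$ and $K\ge1$,*
$$c_1\Big(\frac1{\sqrt K}+\frac{\log\log M}{\log M}\Big)\le\frac12-\Delta(M,K)\le c_2\Big(\frac1{\sqrt K}+\frac{\log\log M}{\log M}\Big).$$

Lemma 2 and Theorem 4 are proved in Appendix E.

## 5 A COMMON POLICY FOR PERIODIC SEQUENCES

A contact sequence is *$p$-periodic* if $G_{k+p}=G_k$ whenever both graphs are defined. Lemma 5 of [3] excludes the exact reproduction of non-static periodic sequences by a common policy, but it does not exclude small errors. For instance, the construction in Appendix F approximates a fixed graph that alternates with the empty graph arbitrarily well. The next theorem gives the worst case.

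**Theorem 5.** *Let $A$ be a $p$-periodic contact sequence whose length $K$ is a multiple of $p$.*

1. *We have $Q_{cp}(A)\ge1/p$.*
2. *If $G_0,\dots,G_{p-1}$ is $(n,t)$-scrambled, then $Q_{cp}(A)\le1/p+7(pt/n)^{1/4}$.*

*Consequently, for each such $p$ and $K$, the infimum of $Q_{cp}$ over all $p$-periodic sequences, with any number of walkers, is exactly $1/p$.*

Appendix F gives the proof. On a scrambled sequence, the score $1/p$ corresponds to reproducing one graph per period and predicting no links at the other times. Fitting several graphs partially gains nothing as $t/n\to0$. The case $p=K$ covers arbitrary finite sequences.

## 6 DISCUSSION

The limitations found in [3] persist under approximation, and additional states do not remove them. When (3) has no solution, the snapshot model is a worst-case optimal substitute: exactly for the maximum error as $M\to\infty$, up to a constant factor in $\frac12-\Delta$ for finite $M$, and asymptotically for the score.

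These are worst-case statements, and a particular empirical network may admit a much better fit. The scores in Theorems 2 and 5 are also limits for large cliques. Their optimal dependence on $M$ remains open, as does the exact steady-state infimum for general $K$ not of the form $6j^2$.

## APPENDIX A: SYMBOLS

| Symbol | Meaning |
|---|---|
| $M,\ N,\ K,\ p$ | numbers of walkers, states and graphs; period |
| $a_{ij}[k],\ \hat a_{ij}[k]$ | observed link and predicted link probability |
| $\bar a_{ij},\ \bar a,\ \rho$ | contact frequency, density and persistence |
| $Q_{ss},\ Q_{cp}$ | best steady-state and common-policy scores |
| $\Delta(A),\ \Delta(M,K),\ \Delta_K$ | residual of (3), its worst case and its limit |
| $n,\ t$ | clique size and overlap bound of a scrambled sequence |
| $C_k(i)$ | the clique of $G_k$ that contains $w_i$ |
| $\kappa$ | $\sqrt{32/27}$ |

## APPENDIX B: PROOF OF THEOREM 1

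Fix $1\le r\le K$ and choose $r$ distinct times uniformly at random. Apply Lemma 1 with $\gamma_0=0$ and $\gamma_l=1/r$. If $w_i$ and $w_j$ are linked at $m_{ij}$ of the chosen times, then $\hat a_{ij}=m_{ij}/r^2$, and
$$E[m_{ij}]=r\bar a_{ij},\qquad E[m_{ij}(m_{ij}-1)]=r(r-1)\,\bar a_{ij}\frac{K\bar a_{ij}-1}{K-1}.$$
Substituting in (1) and using $(r-1)/(K-1)\le r/K$ gives
$$Q_{ss}(A)\ge E[Q]\ge\frac{2\rho}r-\frac1{r^3}-\frac{\rho-1/K}{r^2}.\tag{6}$$
The right-hand side increases with $\rho$, and $\rho\ge1/K$. This proves the second bound.

For the first bound, put $y_0=\sqrt{2\rho/3}$, $r=\lceil1/y_0\rceil$ and $y=1/r$. Then $r\le\lceil\sqrt{3K/2}\,\rceil\le K$ and $0\le y_0-y\le y_0^2/(1+y_0)$. Since $\kappa\rho^{3/2}=2y_0^3$,
$$\kappa\rho^{3/2}-(2\rho y-y^3)=(y_0-y)^2(2y_0+y)\le\frac{3y_0^5}{(1+y_0)^2}.\tag{7}$$
The last expression is at most $\frac34y_0^4=\rho^2/3$. The last fraction in (6) is at most $\rho y_0^2=2\rho^2/3$. Adding the two losses proves the claim. ∎

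## APPENDIX C: SCRAMBLED SEQUENCES

### C.1 The probability budget of a walker

Consider an $(n,t)$-scrambled sequence of length $K$ and a model with a common policy $P$. The choice $P=I$ includes the state vectors of every steady-state model. Put $\varepsilon=(Kt/n)^{1/4}$.

For a state $v$ and a clique $C$ of $G_k$, let
$$m_k(v,C)=\sum_{w_i\in C}(s_i[k])_v .$$
For each $k$, these numbers sum to $M$. At time $k$, we say that

- $v$ is *crowded* if $\sum_Cm_k(v,C)>n/\varepsilon$;
- $v$ *hosts* $C$ if $v$ is not crowded and $m_k(v,C)\ge\varepsilon n$.

Define
$$\gamma_{ik}=\sum_{v\text{ hosts }C_k(i)}(s_i[k])_v,\qquad b_{ij}[k]=\sum_{v\text{ not crowded}}(s_i[k])_v(s_j[k])_v,$$
$$h_{ij}[k]=a_{ij}[k]\sum_{v\text{ hosts }C_k(i)}(s_i[k])_v(s_j[k])_v .$$
These definitions give
$$0\le h_{ij}[k]\le b_{ij}[k],\qquad h_{ij}[k]\le a_{ij}[k]\,\gamma_{ik}\gamma_{jk}\le1.\tag{8}$$

**Lemma 3.** *The following statements hold.*

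1. *For each $k$,*
$$\sum_{i\ne j}\big(2a_{ij}[k]\hat a_{ij}[k]-\hat a_{ij}[k]^2\big)\le\sum_{i\ne j}\big(2h_{ij}[k]-b_{ij}[k]^2\big)+3\varepsilon nM .$$
2. *There are numbers $\gamma'_{ik}\in[0,\gamma_{ik}]$ such that $\sum_k\gamma'_{ik}\le1$ for every $i$, and $\sum_{i,k}(\gamma_{ik}-\gamma'_{ik})\le\varepsilon KM/2$.*

*Proof.* 1) Split $\hat a_{ij}[k]$ into $b_{ij}[k]$ and one term for each crowded state. All terms are nonnegative, so the square of their sum is at least the sum of their squares. We may therefore bound the contribution of each crowded state separately.

For a crowded state $v$, write $f_i=(s_i[k])_v\in[0,1]$ and $q=\sum_if_i^2$. The graph $G_k$ is $(n-1)$-regular, so
$$\sum_{i\ne j}\big(2a_{ij}[k]f_if_j-f_i^2f_j^2\big)\le2(n-1)q-(q^2-q)\le n^2 .$$
At most $\varepsilon M/n$ states are crowded, so together they contribute at most $\varepsilon nM$. For the other states,
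$$2\sum_{i\ne j}\big(a_{ij}[k]b_{ij}[k]-h_{ij}[k]\big)\le2\sum_{(v,C):\,m_k(v,C)<\varepsilon n}m_k(v,C)^2\le2\varepsilon nM .$$
This proves the first statement.

2) Choose a walker index $J$ uniformly, and let $X[k]$ be the state of that walker at time $k$. Let $U_k$ be the event that $X[k]$ hosts $C_k(J)$ at time $k$. Then $\Pr[U_k\mid J=i]=\gamma_{ik}$. Define
$$\gamma'_{ik}=\Pr[U_k\text{ occurs and no earlier }U_l\text{ occurs}\mid J=i].$$
These events are disjoint, so $\sum_k\gamma'_{ik}\le1$.

Let $k<l$. Because the policy is common,
$$\Pr[J=i,\ X[k]=v,\ X[l]=v']=\frac{(s_i[k])_v\,(P^{l-k})_{vv'}}M\le\frac{(P^{l-k})_{vv'}}M .$$
At time $k$ there are at most $M/(\varepsilon n)$ pairs $(v,C)$ in which $v$ hosts $C$. At time $l$ each state hosts at most $\varepsilon^{-2}$ cliques, and each of them meets $C$ in at most $t$ walkers. Hence
$$\Pr[U_k\cap U_l]\le\frac1M\sum_{(v,C):\,v\text{ hosts }C}\ \sum_{v'}(P^{l-k})_{vv'}\,\frac t{\varepsilon^2}\le\frac t{\varepsilon^3n}=\frac\varepsilon K .$$
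It follows that $\sum_{i,k}(\gamma_{ik}-\gamma'_{ik})\le M\sum_{k<l}\Pr[U_k\cap U_l]\le\varepsilon KM/2$. ∎

### C.2 Proof of Theorem 2

Apply Lemma 3 with $P=I$ and $s_i[0]=\tilde s_i$. The set of crowded states does not depend on $k$, so neither does $b_{ij}=b_{ij}[k]$. By (8),
$$b_{ij}^2\ge\max_kh_{ij}[k]^2\ge\sum_kh_{ij}[k]^2-\sum_{k<l}a_{ij}[k]a_{ij}[l].$$
Indeed, if the pair is linked $m\ge1$ times, the sum of squares exceeds its largest term by at most $m-1\le\binom m2$. Moreover, $\sum_{i\ne j}a_{ij}[k]a_{ij}[l]\le M(t-1)$ for $k\ne l$. The numerator of (1) is therefore at most
$$\sum_k\sum_{i\ne j}\big(2h_{ij}[k]-Kh_{ij}[k]^2\big)+\tfrac12K^3M(t-1)+3\varepsilon nKM.\tag{9}$$

The maximum of $2y-Ky^3$ over $y\ge0$ is $\kappa/\sqrt K$. Together with (8), this yields
$$2h_{ij}[k]-Kh_{ij}[k]^2\le\frac\kappa{\sqrt K}\sqrt{h_{ij}[k]}\le\frac\kappa{\sqrt K}\,a_{ij}[k]\,\frac{\gamma_{ik}+\gamma_{jk}}2 .$$
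By Lemma 3, the double sum in (9) is at most
$$\frac{\kappa(n-1)}{\sqrt K}\sum_{i,k}\gamma_{ik}\le\frac{\kappa(n-1)M}{\sqrt K}\Big(1+\frac{\varepsilon K}2\Big).$$
The denominator of (1) is $KM(n-1)$, so
$$Q\le\kappa K^{-3/2}+\frac{\kappa\varepsilon}{2\sqrt K}+\frac{K^2(t-1)}{2(n-1)}+\frac{3\varepsilon n}{n-1}.$$
The second term is at most $\varepsilon/2$. The third is at most $K\varepsilon^4/2\le\varepsilon/2$, because $n\ge K^3t$ implies $\varepsilon\le K^{-1/2}$. The fourth is at most $6\varepsilon$. This proves the inequality.

Letting $n\to\infty$ in Example 1 shows that the infimum is at most $\kappa K^{-3/2}$. The second bound of Theorem 1, together with (7) at $\rho=1/K$, shows that it is at least $\kappa K^{-3/2}-O(K^{-5/2})$. If $K=6j^2$, then $1/y_0=3j$ is an integer, so $y=y_0$ and the two bounds coincide. ∎

## APPENDIX D: PROOF OF THEOREM 3

### D.1 Upper bound

Let $y$ attain the minimum in (5). Choose weights $\gamma_1,\dots,\gamma_r\le K^{-1/2}$ that attain $\Psi_K(1-y)$ in (4), with $r\le\lceil\sqrt K\rceil\le K$. Apply Lemma 1 with $\gamma_0=y$ and any $r$ distinct times. Since $\gamma_l^2\le1/K$,
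$$\sum_{l\ge1}\gamma_l^2a_{ij}[k_l]\le\bar a_{ij},\qquad\sum_{l\ge1}\gamma_l^2\big(1-a_{ij}[k_l]\big)\le1-\bar a_{ij}.$$
The first inequality gives $\hat a_{ij}-\bar a_{ij}\le y^2$. The second gives $\bar a_{ij}-\hat a_{ij}\le1-y^2-\Psi_K(1-y)$. Thus the error is at most $\Delta_K$. By (4), $\Psi_K$ is nonincreasing in $K$, so $\Delta_K$ is nondecreasing and the bound also covers shorter sequences.

### D.2 Lower bound

We use Rado's canonical Ramsey theorem for products [9]:

> For all $D$ and $m$ there is an $L$ with the following property. For every function $F$ on $\{1,\dots,L\}^D$, there are a box $Y_1\times\dots\times Y_D$, whose sides are $m$-element sets, and a set $T$ of coordinates such that two points of the box have the same value of $F$ if and only if they agree on $T$.

This conclusion passes to sub-boxes. If $F$ takes fewer than $m$ values, then $T$ is empty and $F$ is constant on the box.

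Fix $\eta\in(0,1)$, and let $L$ be large in terms of $K$ and $\eta$. The walkers are the points $x=(x_0,\dots,x_K)\in\{1,\dots,L\}^{K+1}$. Two walkers are linked in $G_k$ when they agree in coordinate $k$, for $0\le k<K$. The last coordinate only distinguishes copies. Consider any steady-state model, with maximum error $\Delta$.

*Step 1: passing to a box.* List the states on which $\tilde s_x$ has mass at least $\eta$ as $v_1(x),\dots,v_q(x)$, where $q\le1/\eta$. Round their masses down to multiples $\gamma_1,\dots,\gamma_q$ of $\eta^2$. The number of possible tuples $(q,\gamma_1,\dots,\gamma_q)$ depends only on $\eta$.

Apply Rado's theorem to this tuple, and then successively to $v_1,\dots,v_q$. We obtain a box $Y$ with sides of size $m=\lceil\eta^{-2}\rceil+2$ on which the tuple is constant, and sets $T_1,\dots,T_q\subseteq\{0,\dots,K\}$ such that, for $x,x'\in Y$,
$$v_\alpha(x)=v_\alpha(x')\iff x\text{ and }x'\text{ agree on }T_\alpha.\tag{10}$$
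Define $y\ge0$ by $y^2=\sum_{\alpha:\,T_\alpha=\emptyset}\gamma_\alpha^2$. The weights in this sum total at least $y$, so the remaining weights total at most $1-y$.

*Step 2: a pair that never meets.* Take $x,x'\in Y$ that differ in every coordinate. Then $\bar a_{xx'}=0$ and $\hat a_{xx'}\ge y^2$. Hence $\Delta\ge y^2$.

*Step 3: a pair that meets often.* Call an index $\alpha$ with $T_\alpha\ne\emptyset$ *large* if $\gamma_\alpha^2\ge1/K$, and *small* otherwise. Let $\beta$ be the number of large indices. Let $B$ consist of the coordinate $K$ and one element of $T_\alpha$ for each large $\alpha$.

Choose $x\in Y$ uniformly. Then choose $x'$ uniformly among the points of $Y$ that differ from $x$ exactly on $B$. These are distinct walkers, and $\bar a_{xx'}\ge1-\beta/K$.

For $\alpha\ne\alpha'$, consider the event $v_\alpha(x)=v_{\alpha'}(x')$. If $T_{\alpha'}\cap B=\emptyset$, the event is impossible, because $v_{\alpha'}(x')=v_{\alpha'}(x)\ne v_\alpha(x)$. Otherwise, given $x$, relation (10) allows at most one restriction of $x'$ to $T_{\alpha'}$, so the event has probability at most $1/(m-1)$. Since $q^2<m-1$, we can fix a pair $x,x'$ for which none of these events occurs.

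For this pair, the states listed for both walkers are exactly the $v_\alpha(x)$ with $T_\alpha\cap B=\emptyset$, and no such $\alpha$ is large. All other states contribute at most $2\eta$ to $\hat a_{xx'}$. Therefore
$$\hat a_{xx'}\le\sum_{\alpha:\,T_\alpha\cap B=\emptyset}(\gamma_\alpha+\eta^2)^2+2\eta\le y^2+\sum_{\alpha\text{ small}}\gamma_\alpha^2+5\eta .$$
Subtracting this from $\bar a_{xx'}$ gives
$$\Delta\ge1-y^2-\sum_{\alpha:\,T_\alpha\ne\emptyset}\min\big(\gamma_\alpha^2,\tfrac1K\big)-5\eta\ge1-y^2-\Psi_K(1-y)-5\eta .$$
Together with Step 2, this shows that $\Delta\ge\Delta_K-5\eta$. The required $L$ does not depend on the model, and $\eta$ is arbitrary. This proves (5).

### D.3 Asymptotics

By (4), $\mu/\sqrt K-1/(4K)\le\Psi_K(\mu)\le\mu/\sqrt K$. If both terms in (5) are at most $1/2$, then $\frac12-K^{-1/2}\le y^2\le\frac12$. For such $y$, the average of the two terms is
$$\frac{1-\Psi_K(1-y)}2=\frac12-\frac{1-2^{-1/2}}{2\sqrt K}+O\Big(\frac1K\Big).$$
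The maximum of the two terms is at least their average. By continuity, the terms are equal for some $y$, and their common value is at most $1/2$. The expansion follows. ∎

## APPENDIX E: PROOFS OF LEMMA 2 AND THEOREM 4

### E.1 A consequence of the Borsuk–Ulam theorem

The Borsuk–Ulam theorem states that every continuous odd map $S^d\to\mathbb R^d$ has a zero [10]. The next lemma is the usual thresholding argument for nonlinear widths of the $\ell_1$ ball; see [11], and [8] for a related covering statement.

**Lemma 4.** *For every continuous odd map $f:S^d\to\mathbb R^N$, there is a point $z$ with $\|f(z)\|_\infty\le\|f(z)\|_1/(d+1)$.*

*Proof.* Append zero coordinates so that $N>d$. Let $\theta(z)$ be the $(d+1)$-th largest of the numbers $|f_v(z)|$, and put
$$g_v(z)=\operatorname{sign}(f_v(z))\,\max\{|f_v(z)|-\theta(z),0\}.$$
The map $g$ is continuous and odd, and $g(z)$ has at most $d$ nonzero coordinates. Let $V$ be a $d\times N$ Vandermonde matrix with distinct nodes, so that any $d$ of its columns are independent. The Borsuk–Ulam theorem gives a point $z$ with $Vg(z)=0$, and hence $g(z)=0$. At this point, $\|f(z)\|_\infty=\theta(z)\le\|f(z)\|_1/(d+1)$. ∎

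### E.2 Proof of Lemma 2

Consider a model for $A_{K,d}$ with maximum error $\Delta$. Let $\tilde s_x$ and $\tilde s'_x$ be the vectors of the two walkers with itinerary $x$, and let $H$ denote the Hamming distance. Walkers with itineraries $x$ and $x'$ have contact frequency $1-H(x,x')/K$, while those with $-x$ and $x'$ have frequency $H(x,x')/K$. For all admissible $x$ and $x'$, we thus have
$$(\tilde s_x-\tilde s_{-x})(\tilde s'_{x'})^T\ge1-2\Delta-\frac{2H(x,x')}K.\tag{11}$$

We parametrize itineraries as in necklace splitting [12], [13]. Identify $S^d$ with $\{z\in\mathbb R^{d+1}:\sum_j|z_j|=K\}$. Divide $[0,K]$ into consecutive intervals of lengths $|z_0|,\dots,|z_d|$, and let $\sigma_z$ equal $\operatorname{sign}(z_j)$ on the $j$-th interval. Define a random itinerary $\xi(z)$ by evaluating $\sigma_z$ at an independent uniform point of each slot $(k,k+1)$. It changes room at most $d$ times.

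The coordinates of $\xi(z)$ are independent, and their means $\int_k^{k+1}\sigma_z$ are continuous and odd in $z$. Hence
$$f(z)=E\big[\tilde s_{\xi(z)}-\tilde s_{-\xi(z)}\big]$$
is continuous and odd, with $\|f(z)\|_1\le2$. By Lemma 4, there is a $z$ with $\|f(z)\|_\infty\le2/(d+1)$.

Let $x$ and $x'$ be independent copies of $\xi(z)$. They can differ only in the at most $d$ slots that contain a cut, and in each of these with probability at most $1/2$. Thus $E[H(x,x')]\le d/2$. Since $E[\tilde s'_{x'}]$ is a probability vector, taking expectations in (11) gives
$$\frac2{d+1}\ge f(z)\,E[\tilde s'_{x'}]^T\ge1-2\Delta-\frac dK .$$
This is the claimed bound. ∎

### E.3 Proof of Theorem 4

*Right-hand inequality.* Let $d$ be the largest integer with $d^2\le K$ and $4d^{2d}\le M$. Then $d\ge1$, and $d$ is at least a constant times $\min\{\sqrt K,\log M/\log\log M\}$. The sequence $A_{d^2,d}$ has at most $M$ walkers and at most $K$ graphs. Lemma 2 gives $\frac12-\Delta(M,K)\le3/(2d)$.

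*Left-hand inequality.* The expansion in Theorem 3 and the monotonicity of $\Delta_K$ give $\frac12-\Delta(M,K)\ge c/\sqrt K$ for an absolute constant $c>0$. It remains to prove a bound of order $\log\log M/\log M$.

Let $r$ be the least positive integer with $r^{r/4}\ge M^2$, so that $r=O(\log M/\log\log M)$. Put $\delta=1/(32r)$. Choose $r$ times independently and uniformly, and apply Lemma 1 with $\gamma_0=\sqrt{1/2-\delta}$ and $\gamma_l=1/(4r)$. These weights sum to less than $1$. If a pair is linked at $m_{ij}$ of the chosen times, then
$$\hat a_{ij}=\frac12-\delta+\frac{2\delta\,m_{ij}}r\in\Big[\frac12-\delta,\ \frac12+\delta\Big].$$

A pair with $2\delta\le\bar a_{ij}\le1-2\delta$ has error at most $\frac12-\delta$. A pair with $\bar a_{ij}<2\delta$ has error at most $\frac12-\frac\delta2$ unless $m_{ij}\ge r/4$. That event has probability at most
$$2^r(2\delta)^{r/4}=r^{-r/4}\le M^{-2}.$$
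The case $\bar a_{ij}>1-2\delta$ is symmetric, with $r-m_{ij}$ in place of $m_{ij}$. There are fewer than $M^2$ pairs, so some choice of times gives a maximum error of at most $\frac12-\frac1{64r}$. ∎

## APPENDIX F: PROOF OF THEOREM 5

### F.1 Reproducing one graph per period

Let $G_{k^*}$, with $0\le k^*<p$, have the most links. For each clique $C$ of $G_{k^*}$, create $p$ layers of states, indexed cyclically. Layer $k^*$ has one state, and every other layer has $L$ states. The common policy moves a walker to a uniform state in the next layer belonging to the same $C$. Each walker starts uniformly in layer $0$ of its own clique.

At times $k\equiv k^*\pmod p$, the prediction is exact. At all other times $0\le\hat a_{ij}[k]\le1/L$, so each term in the numerator of (1) is at least $-1/L^2$. The exactly predicted graphs contain at least a fraction $1/p$ of all links. Letting $L\to\infty$ proves the first statement.

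### F.2 A scalar inequality

Define
$$\varphi(\gamma)=\begin{cases}2\gamma^2,&0\le\gamma\le\frac12,\\ 1-2(1-\gamma)^2,&\frac12\le\gamma\le1.\end{cases}$$
This function is $2$-Lipschitz.

**Lemma 5.** *If $\gamma_k\ge0$ and $\sum_k\gamma_k\le1$, then $\sum_k\varphi(\gamma_k)\le1$. Moreover, for $x,y\in[0,1]$,*
$$2xy-x^2y^2\le\frac{\varphi(x)+\varphi(y)}2.\tag{12}$$

*Proof.* If every $\gamma_k\le\frac12$, then $\varphi(\gamma_k)\le\gamma_k$. If one weight $\gamma$ exceeds $\frac12$, the others contribute at most $2(1-\gamma)^2=1-\varphi(\gamma)$. This proves the first claim.

For (12), there are three cases up to symmetry.

- If $x,y\le\frac12$, the inequality follows from $2xy\le x^2+y^2$.
- If $x,y\ge\frac12$, put $x'=1-x$ and $y'=1-y$. Then
$$(1-xy)^2=x'^2+y'^2+2x'y'(1-x'-y')+x'^2y'^2\ge x'^2+y'^2,$$
which is (12).
- If $x\le\frac12\le y$, the left-hand side minus the right-hand side is a quadratic in $y$ with leading coefficient $1-x^2>0$. It is nonpositive at $y=\frac12$ by the first case, and equals $-2(x-\frac12)^2$ at $y=1$. By convexity, it is nonpositive in between. ∎

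### F.3 The upper bound

Every period contains the same number of links, so $Q$ is the average of the scores of the periods. The initial vectors are arbitrary, so it suffices to treat one period.

Apply Lemma 3 with $K=p$ and $\varepsilon=(pt/n)^{1/4}$. The function $2h-h^2$ increases on $[0,1]$. Relations (8) and (12) therefore give
$$2h_{ij}[k]-b_{ij}[k]^2\le2h_{ij}[k]-h_{ij}[k]^2\le a_{ij}[k]\,\frac{\varphi(\gamma_{ik})+\varphi(\gamma_{jk})}2 .$$
The numerator of (1) is thus at most
$$(n-1)\sum_{i,k}\varphi(\gamma_{ik})+3\varepsilon npM .$$
By the Lipschitz property and Lemmas 3 and 5,
$$\sum_{i,k}\varphi(\gamma_{ik})\le\sum_{i,k}\varphi(\gamma'_{ik})+\varepsilon pM\le M(1+\varepsilon p).$$
Dividing by $pM(n-1)$ yields $Q\le1/p+7\varepsilon$.

Finally, repeat the sequence of Example 1 with $p$ graphs periodically and let $n\to\infty$. Together with the first statement, this shows that the infimum equals $1/p$. ∎
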